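\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[round]{natbib}

\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\Binom}{\mathrm{Binom}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A First-Passage Proof of the Worst-Case Pattern\\
  for Matched Pairs with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{wilson} that, in matched
pairs with a binary outcome, the largest McNemar p-value under a
one-sided hypothesis about the attributable effect occurs at one
explicit corner. By the reflection principle, the p-value for discordant
counts $a>b$ is half the chance that a fair coin builds a lead of
$a-b-1$ heads while showing at most $b$ tails. The corner asks for the
smallest lead and allows the most tails, so the theorem is an inclusion
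of events. The proof uses no recurrence and no binomial coefficient. It
yields the exact confidence set for the average treatment effect
($\ATE$), and it carries over to Rosenbaum's $\Gamma$-model for hidden
bias.
\end{abstract}

\section{Introduction}
In a matched-pair experiment, a coin decides which member of each pair
is treated. Those coin flips suffice to test any hypothesis that
specifies every missing outcome. A hypothesis about the \emph{size} of
an effect specifies much less, and an exact test of it takes the largest
p-value over all the ways of filling in what is missing.

For binary outcomes, \citet{ros01,ros02} measured effect size by the
\emph{attributable effect}, and developed inference for it assuming that
treatment never prevents a success. \citet{rh} showed how two
attributable effects combine into a confidence set for the $\ATE$
without that assumption. For matched pairs,
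\citet[Proposition~1]{wilson} solved the maximization in closed form:
the worst case is a single corner of a lattice polygon. His confidence
sets and sensitivity analysis rest on this theorem.

Wilson's proof walks to the corner one step at a time. A first
recurrence for Binomial tails moves to an edge of the polygon. A second,
whose sign comes from the ratio of adjacent Binomial probabilities,
moves along the edge. \citet[Lemma~A.1]{telgarsky} had derived the
second recurrence for an odd number of tosses of a coin of any bias.
\citet[Lemma~3.3]{zhang} uses a related recurrence and unimodality to
find the worst case of a different test. The shortest treatment of the
edge step that we know in this literature is
\citet[Lemma~A.1]{sdt}, who obtain its non-strict form by conditioning
on two tosses and appealing to unimodality.

This note compares every point of the polygon with the corner directly.
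The tool is the classical reflection principle
\citep[Chapter~III]{feller}, whose required case we prove in a few
lines. The theorem is Wilson's; what we add is the observation that
first passages should be timed by counting \emph{tails} instead of
tosses. This gives:
\begin{enumerate}
  \item \textbf{The worst case from one inclusion.} Each p-value is half
    the probability of an event, and the corner's event contains all the
    others. One explicit run of tosses proves uniqueness.
  \item \textbf{The same proof under hidden bias.} The factor
    $\tfrac12$ becomes the chance of winning a majority vote, and the
    comparison goes through for every $\Gamma\geq1$.
\end{enumerate}

\S\ref{sec:setting} and \S\ref{sec:nulls} recall Wilson's formulation of
the problem. \S\ref{sec:hardest} contains the new proof.
\S\ref{sec:sets} deduces the prediction and confidence sets,
\S\ref{sec:sensitivity} treats observational studies, and
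\S\ref{sec:discussion} compares the proofs.

\section{Setting and the randomization test}\label{sec:setting}
There are $S$ pairs. Unit $i\in\{1,2\}$ of pair $s$ has fixed potential
outcomes $r_{Tsi},r_{Csi}\in\{0,1\}$ under treatment and control, and
effect $\tau_{si}:=r_{Tsi}-r_{Csi}$. Independent fair coins select one
unit per pair for treatment. The attributable effects $A_1$ and $A_0$
are the sums of $\tau_{si}$ over the treated and the control units, so
the average effect over all $2S$ units is
\begin{equation}\label{eqn:ate}
  \ATE=(A_1+A_0)/(2S).
\end{equation}
\emph{Monotonicity} is the optional assumption that every
$\tau_{si}\geq0$. Write $S_{jk}$ for the number of pairs with observed
outcome $j$ in the treated unit and $k$ in the control.

\paragraph{Patterns and McNemar's test.}
For inference about $A_1$, consider the pairs whose two values of $r_C$
differ. Let $a$ count those in which the treated unit has $r_C=1$, and
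$b$ those in which the control does. We call $(a,b)$ the \emph{pattern}.
For inference about $A_0$, use $r_T$ in place of $r_C$. In either case
$a+b$ does not depend on the assignment, and $a$ has the
$\Binom(a+b,\tfrac12)$ distribution. McNemar's right-tailed p-value is
\[
  p(a,b):=\Pr\{\Binom(a+b,\tfrac12)\geq a\},
\]
and the left-tailed p-value is $p(b,a)$.

The treated-minus-control difference in the totals of the chosen
potential outcome is $a-b$. The same difference for the observed
outcomes is $S_{10}-S_{01}$. Subtracting, the corresponding effect
$A\in\{A_1,A_0\}$ is
\begin{equation}\label{eqn:effect}
  A=S_{10}-S_{01}-(a-b).
\end{equation}

\section{Composite nulls and consistent patterns}\label{sec:nulls}
The patterns allowed by the data are the integer points of a \emph{box}
$[a_{\min},a_{\max}]\times[b_{\min},b_{\max}]$, given in
Table~\ref{tbl:boxes}. For $A_1$, a pair can count toward $a$ when its
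control has outcome $0$, and toward $b$ when its control has outcome
$1$. For $A_0$, it can count toward $a$ when its treated unit has
outcome $1$, and toward $b$ otherwise. Whether it does count depends on
one missing outcome, which may be chosen separately in each pair.
Monotonicity forces the $S_{01}$ pairs to count toward $b$ and leaves
only the $S_{10}$ pairs available for $a$.

\begin{table}[ht]
\centering
\caption{The box of patterns allowed by the data.}\label{tbl:boxes}
\begin{tabular}{ccll}
\toprule
Effect & Monotonicity? & $[a_{\min},a_{\max}]$ & $[b_{\min},b_{\max}]$\\
\midrule
$A_1$ & No  & $[0,\;S_{00}+S_{10}]$ & $[0,\;S_{01}+S_{11}]$\\
$A_1$ & Yes & $[0,\;S_{10}]$        & $[S_{01},\;S_{01}+S_{11}]$\\
$A_0$ & No  & $[0,\;S_{10}+S_{11}]$ & $[0,\;S_{00}+S_{01}]$\\
$A_0$ & Yes & $[0,\;S_{10}]$        & $[S_{01},\;S_{00}+S_{01}]$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Consistency.}
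Fix an integer $a_0$ and put $\delta_0:=S_{10}-S_{01}-a_0$.
By~(\ref{eqn:effect}), a pattern in the box is \emph{consistent} with
$H_0:A\leq a_0$ when $a-b\geq\delta_0$. The test rejects $H_0$ when the
maximum of $p$ over these patterns is at most the chosen level.

The values of~(\ref{eqn:effect}) on the box are consecutive integers,
which we call \emph{attainable}. For any other $a_0$ the data settle
$H_0$ with certainty, so we take $a_0$ attainable throughout. (When
$\delta_0\geq0$, this says only that a consistent pattern exists.) The
line $a-b=\delta_0$ then meets the box, and its highest point there is
the \emph{corner}
\begin{equation}\label{eqn:corner}
  a^\star:=\min(b_{\max}+\delta_0,\;a_{\max}),\qquad
  b^\star:=\min(b_{\max},\;a_{\max}-\delta_0).
\end{equation}

\paragraph{Example.}
Take ten pairs with $(S_{00},S_{01},S_{10},S_{11})=(2,0,7,1)$, and test
$A_1\leq0$ without monotonicity. The box is $[0,9]\times[0,1]$ and
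$\delta_0=7$. The consistent patterns are $(7,0)$, $(8,0)$, $(9,0)$,
$(9,1)$ and the corner $(8,1)$.

\section{The hardest pattern by first passage}\label{sec:hardest}
Toss a fair coin indefinitely, and call the number of heads minus the
number of tails the \emph{lead}. For $k\geq0$, let $N_k$ be the number
of tails seen when the lead first equals $k$, with $N_k=\infty$ if it
never does. The lead moves in unit steps, so
$0=N_0\leq N_1\leq N_2\leq\cdots$.

\begin{lemma}[Reflection principle, counted in tails]\label{lem:passage}
For integers $a>b\geq0$,
\[
  p(a,b)=\tfrac12\Pr\{N_{a-b-1}\leq b\}.
\]
\end{lemma}

\begin{proof}
Put $k=a-b-1$, so that $p(a,b)$ is the chance that the lead exceeds $k$
after $a+b=k+2b+1$ tosses. To exceed $k$ the lead must first reach $k$,
which takes $k+2N_k$ tosses. The event therefore occurs exactly when
$N_k\leq b$ and heads wins a majority of the remaining $2(b-N_k)+1$
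tosses. Given $N_k$, these are fresh tosses, odd in number, so heads
wins with probability $\tfrac12$.
\end{proof}

\begin{proposition}[Worst-case pattern; \citealp{wilson}]\label{prop:worst}
If $\delta_0\geq2$, the corner $(a^\star,b^\star)$ is the unique
maximizer of $p$ among consistent patterns. If $\delta_0=1$, the maximum
is $\tfrac12$. If $\delta_0=0$ and monotonicity is not assumed, the
maximum is $1$.
\end{proposition}

\begin{proof}
Let $\delta_0\geq1$. A consistent pattern has $a-b\geq\delta_0$ and
$b\leq\min(b_{\max},a-\delta_0)\leq b^\star$. Hence
\begin{equation}\label{eqn:inclusion}
  \{N_{a-b-1}\leq b\}\subseteq\{N_{\delta_0-1}\leq b^\star\},
\end{equation}
and Lemma~\ref{lem:passage} gives $p(a,b)\leq p(a^\star,b^\star)$.

For $\delta_0\geq2$, suppose the tosses open with $b^\star$ tails, then
$a^\star-1$ heads, then a tail. This run has positive probability, and
on it $N_{\delta_0-1}=b^\star<N_{\delta_0}$. So the right-hand event
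in~(\ref{eqn:inclusion}) occurs, while the left-hand event fails unless
$b=b^\star$ and $a-b=\delta_0$. This proves uniqueness.

For $\delta_0=1$, the corner has p-value $\tfrac12$ because $N_0=0$. For
$\delta_0=0$ without monotonicity, $(0,0)$ is consistent and has p-value
$1$.
\end{proof}

Substituting the first two rows of Table~\ref{tbl:boxes}
into~(\ref{eqn:corner}) gives the two formulae in Wilson's
Proposition~1. The last two rows give his formulae for $A_0$.

\paragraph{Example, continued.}
The corner $(8,1)$ asks for a lead of $6$ with at most one tail. Either
six heads come first, or the first eight tosses contain a single tail,
in one of the first six positions. So
$p(8,1)=\tfrac12(2^{-6}+6\cdot2^{-8})=10/512$, and $A_1\leq0$ is
rejected at level $0.05$.

\paragraph{The opposite tail.}
To test $H_0':A\geq a_0$ we maximize $p(b,a)$ subject to
$b-a\geq-\delta_0$. For $\delta_0\geq1$ the proof above applies to any
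box of nonnegative integers, so we may exchange the coordinates and
replace $\delta_0$ by $-\delta_0$. The corner~(\ref{eqn:corner}) becomes
$(b^\star,a^\star)$. Thus for $\delta_0\leq-2$ the same pattern
$(a^\star,b^\star)$ is the unique worst case.

\paragraph{The boundary case under monotonicity.}
Wilson states the value $1$ at $\delta_0=0$ without distinguishing the
two boxes. Under monotonicity this needs a small correction, since
$(0,0)$ is outside the box when $S_{01}>0$. For $b\geq1$, symmetry and
Lemma~\ref{lem:passage} give
\[
  p(b,b)=1-p(b+1,b-1)=1-\tfrac12\Pr\{N_1\leq b-1\}.
\]
This is nonincreasing in $b$ and at least $\tfrac12$, whereas
$p(a,b)\leq\tfrac12$ for $a>b$. The maximum is therefore
$p(S_{01},S_{01})$, which is $\tfrac34$ when $S_{01}=1$. No decision at
a level below $\tfrac12$ is affected.

\section{Prediction sets and the confidence set for the ATE}\label{sec:sets}
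The passage from the corner to interval estimates follows \citet{wilson}
and \citet{rh}; we include it for completeness. Fix $0<\alpha<1$. For
$j\in\{0,1\}$, let $I_j$ consist of the attainable $a_0$ for which
neither $A_j\leq a_0$ nor $A_j\geq a_0$ is rejected at level $\alpha/4$.

\begin{proposition}[Coverage and cost]\label{prop:sets}
Each $I_j$ is a set of consecutive integers, can be found with
$O(\log S)$ Binomial tail evaluations, and contains $A_j$ with
probability at least $1-\alpha/2$. The set
$\{(u+v)/(2S):u\in I_1,\ v\in I_0\}$ contains the $\ATE$ with
probability at least $1-\alpha$.
\end{proposition}

\begin{proof}
The true pattern is consistent with both hypotheses at $a_0=A_j$. So
$A_j\notin I_j$ only if one of the two p-values of the true pattern is
at most $\alpha/4$, which has probability at most $\alpha/2$. A union
bound and~(\ref{eqn:ate}) give the claim for the $\ATE$.

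As $a_0$ increases, the set of patterns consistent with $H_0$ grows and
the set consistent with $H_0'$ shrinks. Each test thus changes its
decision at most once over the at most $S+1$ attainable values, and
bisection locates the change. A decision on $H_0$ costs one tail
evaluation if $\delta_0\geq2$, by Proposition~\ref{prop:worst}. If
$\delta_0\leq1$ it costs none: $p(a^\star,b^\star)$ is the chance of at
most $b^\star$ tails in $a^\star+b^\star\leq2b^\star+1$ tosses, which is
at least $\tfrac12$, so $H_0$ is retained. Exchanging coordinates
handles $H_0'$.
\end{proof}

\paragraph{Example, continued.}
At $a_0=1$ and $a_0=2$ the worst-case p-values are $p(7,1)=9/256$ and
$p(6,1)=1/16$. They straddle $0.05$, so the one-sided $95\%$ prediction
bound is $A_1\geq2$.

\section{Sensitivity analysis}\label{sec:sensitivity}
In the model of \citet{ros87}, assignments remain independent across
pairs, but either unit may be the treated one with probability as large
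as $\pi:=\Gamma/(1+\Gamma)$, where $1\leq\Gamma<\infty$. Each coordinate
of the true pattern is then a sum of $a+b$ independent indicators with
means at most $\pi$. Valid p-values for the two tails are therefore
$p_\Gamma(a,b)$ and $p_\Gamma(b,a)$, where
\[
  p_\Gamma(a,b):=\Pr\{\Binom(a+b,\pi)\geq a\}.
\]
\citet[\S7]{wilson} observes that his recurrences generalize and lead to
the same corner. Here too they can be avoided.

\begin{proposition}[Worst case under hidden bias]\label{prop:gamma}
For $\delta_0\geq2$ and every $\Gamma\geq1$, the corner is the unique
maximizer of $p_\Gamma$ among consistent patterns.
\end{proposition}

\begin{proof}
Let the coin show heads with probability $\pi\geq\tfrac12$. Write $c(m)$
for the chance that heads wins a majority of $2m+1$ tosses, and set
$c(m)=0$ for $-\infty\leq m<0$. The proof of Lemma~\ref{lem:passage} now
gives, for $a>b$,
\[
  p_\Gamma(a,b)=\mathbb{E}\,c(b-N_{a-b-1}).
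\]
The function $c$ is nondecreasing. Indeed, for $m\geq0$, exchanging
heads and tails maps the sequences of length $2m+3$ in which heads has
the majority at toss $2m+1$ but not at the end bijectively onto those in
which it has the majority at the end but not at toss $2m+1$. Each image
has more heads than its original, so it is at least as likely.

As in~(\ref{eqn:inclusion}), a consistent pattern satisfies
$b-N_{a-b-1}\leq b^\star-N_{\delta_0-1}$ for every sequence of tosses.
Apply $c$ and take expectations. For any pattern other than the corner,
the run in the proof of Proposition~\ref{prop:worst} makes the left side
negative and the right side zero. Since $c(0)=\pi>0$, the resulting
inequality is strict.
\end{proof}

That $c$ is nondecreasing is the classical monotonicity in Condorcet's
jury theorem; see \citet{bs} for a generalization. Since
$c(b^\star)\geq c(0)\geq\tfrac12$, Proposition~\ref{prop:sets} and its
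proof hold in the $\Gamma$-model with $p_\Gamma$ in place of $p$.

\section{Discussion}\label{sec:discussion}
The earlier route to the corner needs a recurrence in $a$, a recurrence
along the edge, and a comparison of adjacent Binomial probabilities. The
present proof needs only that a fair coin wins an odd number of tosses
half the time. It also explains the answer: among consistent patterns,
the corner both minimizes the lead required and maximizes the tails
allowed.

Counting tails is what makes one comparison enough. The usual form of
the reflection principle sets a deadline of $a+b$ tosses, and the corner
need not have the latest deadline; in the example, $(9,1)$ has a later
one than $(8,1)$. We claim no novelty for Lemma~\ref{lem:passage} as a
fact about random walks. For odd $a+b$, an algebraic form of it appears
in \citet[equation~(8.3)]{telgarsky}, where it is obtained by summing
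the recurrence.

Wilson's point estimates, Gaussian approximations and design sensitivity
are calculations that start from formula~(\ref{eqn:corner}). They are
unchanged, and we have not repeated them.

\begin{thebibliography}{10}

\bibitem[Berend and Sapir(2005)]{bs}
D.~Berend and L.~Sapir.
Monotonicity in Condorcet Jury Theorem.
\emph{Social Choice and Welfare}, 24(1):83--92, 2005.

\bibitem[Feller(1968)]{feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications},
volume~1, third edition. Wiley, 1968.

\bibitem[Rigdon and Hudgens(2015)]{rh}
J.~Rigdon and M.~G. Hudgens.
Randomization inference for treatment effects on a binary outcome.
\emph{Statistics in Medicine}, 34(6):924--935, 2015.

\bibitem[Rosenbaum(1987)]{ros87}
P.~R. Rosenbaum.
Sensitivity analysis for certain permutation inferences in matched
observational studies.
\emph{Biometrika}, 74(1):13--26, 1987.

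\bibitem[Rosenbaum(2001)]{ros01}
P.~R. Rosenbaum.
Effects attributable to treatment: Inference in experiments and
observational studies with a discrete pivot.
\emph{Biometrika}, 88(1):219--231, 2001.

\bibitem[Rosenbaum(2002)]{ros02}
P.~R. Rosenbaum.
Attributing effects to treatment in matched observational studies.
\emph{Journal of the American Statistical Association},
97(457):183--192, 2002.

\bibitem[Sudijono et~al.(2026)]{sdt}
T.~Sudijono, E.~Dobriban, and E.~Tchetgen Tchetgen.
On the validity of Fisher randomization tests under the weak null.
arXiv:2611.24821, 2026.

\bibitem[Telgarsky(2009)]{telgarsky}
M.~Telgarsky.
Central binomial tail bounds.
arXiv:0911.2077, 2009.

\bibitem[Wilson(2026)]{wilson}
B.~Wilson.
Randomization inference for matched pairs with binary outcomes.
arXiv:2609.03227, 2026.

\bibitem[Zhang(2026)]{zhang}
P.~Zhang.
Fast algorithms for exact confidence intervals in randomized experiments
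with binary outcomes.
arXiv:2602.20498, 2026.

\end{thebibliography}
\end{document}
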